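\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}

\begin{document}

\title{Sharp Conditions For Removing Heteroscedasticity From The Identification Condition In Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}
\textbf{Abstract}
\end{center}
Let $(X,Y)$ be independent of $(Z,W)$ with $Z>0$. To simplify the identification condition in heteroscedastic quantile regression, Peng and Qi (2025) proved that $\P(X\le0|YZ+W)=q$ is equivalent to $\P(X\le0|Y)=q$ if $Y$ has a moment-generating function and $Z$ and $W$ have all moments. We prove the equivalence with no assumption on $W$, a tail condition on $Z$ that does not imply the existence of any moment, and density of polynomials in $L^1$ for the law of $Y$. The last condition is necessary even when $Z$ and $W$ are required to have all moments. The tail condition is necessary whenever $Y$ has a H\"older continuous distribution function. We also show that the equivalence can fail within the regression model, with normal innovations and a stationary volatility having any given number of moments.
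\end{quote}

\section{Introduction}

A quantile regression is identified by requiring a conditional quantile of its error to be zero; see Koenker (2005). In financial applications, such as the predictability tests of Lee (2016) and Fan and Lee (2019) and the systemic risk measure of Adrian and Brunnermeier (2016), the predictor is a time series whose volatility changes over time. A condition given the predictor then involves its whole history, and it is useful to know when this is in fact a condition on the current innovations only.

Peng and Qi (2025) study this problem for the model
\begin{equation}\label{QR}
\left\{\begin{array}{l}
Y_t=\alpha_q+\beta_qX_t+U_t,\quad X_t=\mu+\rho X_{t-1}+\sum_{j=0}^\infty c_jV_{t-j},\\[2pt]
V_t=\sigma_{t,x}\eta_t,\quad U_t=\sigma_{t,y}\varepsilon_t,
\end{array}\right.
\end{equation}
where $\rho\in(-1,1]$, the volatilities are positive and stationary, and the vectors $(\varepsilon_t,\eta_t)$ are independent and identically distributed. We take $c_0\ne0$ and, as usual, take $(\varepsilon_t,\eta_t)$ to be independent of the current volatilities and the past jointly. For $q\in(0,1)$, they ask whether
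\begin{equation}\label{con1}
\P(U_t\le0|X_t)=q
\end{equation}
is equivalent to
\begin{equation}\label{con2}
\P(\varepsilon_t\le0|\eta_t)=q.
\end{equation}
Call $(X,Y,Z,W)$ \emph{admissible} if $(X,Y)$ is independent of $(Z,W)$ and $\P(Z>0)=1$. With
\begin{equation}\label{dict}
X=\varepsilon_t,\quad Y=c_0\eta_t,\quad Z=\sigma_{t,x},\quad W=X_t-c_0V_t,
\end{equation}
the question is whether an admissible vector satisfies
\begin{equation}\label{EQ}
\P(X\le0|YZ+W)=q\quad\Longleftrightarrow\quad\P(X\le0|Y)=q.
\end{equation}

Theorem 3 of Peng and Qi (2025), the best result on \eqref{EQ} that we know of, assumes that $Y$ has a finite moment-generating function near zero and that $Z$ and $W$ have all moments. They describe these conditions as restrictive. In the cases $Z=1$ and $W=0$, they show that it is enough for the characteristic function of $W$, respectively $\ln Z$, to be nonzero on a dense set. Their Remark 3 leaves open whether conditions of this kind work in general. The problem is one of bounded completeness; see Mattner (1993) for location families, D'Haultfoeuille (2011) for instrumental variables, and Gaillac and Gautier (2021) for the use of moment determinacy in random coefficient models. The difficulty here is that $Z$ and $W$ may depend on each other arbitrarily.

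Write $P_Y$ for the law of $Y$ and $Q(r)=\sup_x\P(x\le Y\le x+r)\le1$ for its concentration function. In this paper we prove \eqref{EQ} for every $W$ under the following two conditions (Theorem~\ref{thm1}).

\medskip
\noindent (P): All moments of $Y$ are finite, and polynomials are dense in $L^1(P_Y)$.

\smallskip
\noindent (T): $\displaystyle\liminf_{z\to\infty}z^k\,\E\{Q(1/Z)I(Z>z)\}=0$ for every $k\ge1$.
\medskip

\noindent Both are strictly weaker than the corresponding assumptions of Peng and Qi. We then show that both are sharp. If $Y$ satisfies (P) and has a H\"older continuous distribution function, (T) describes exactly the laws of $Z$ for which \eqref{EQ} always holds (Theorem~\ref{thm2}). Condition (P) describes exactly the laws of $Y$ for which \eqref{EQ} holds whenever $Z$ and $W$ have all moments (Theorem~\ref{thm3}). Finally, we construct an instance of model \eqref{QR} in which \eqref{con1} holds and \eqref{con2} fails, although $\eta_t$ is normal and both characteristic function conditions are met (Theorem~\ref{thm4}).

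\section{Main Results}

We begin with five lemmas on signed measures and then derive the four theorems. The level $q\in(0,1)$ is fixed, and $C$ denotes a constant that may change from line to line.

All signed measures are real and finite, and $\hat\nu(t)=\int e^{ity}\nu(dy)$; the same notation is used for integrable functions. We identify $(z,w)\in\G:=(0,\infty)\times\R$ with the map $y\mapsto zy+w$. For signed measures $\lambda$ on $\G$ and $\nu$ on $\R$, let $\lambda\star\nu$ be the image of $\lambda\otimes\nu$ under $(z,w,y)\mapsto zy+w$, so that
\[
\widehat{\lambda\star\nu}(t)=\int\hat\nu(tz)e^{itw}\,\lambda(dz,dw).
\]
For two signed measures on $\G$, let $\lambda_1\star\lambda_2$ be the image of $\lambda_1\otimes\lambda_2$ under composition of maps. Then $(\lambda_1\star\lambda_2)\star\nu=\lambda_1\star(\lambda_2\star\nu)$. Ordinary convolution on $\R$ is denoted by $*$.

\begin{lemma}\label{lem1}
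(a) Let $(X,Y,Z,W)$ be admissible, let $\lambda$ be the law of $(Z,W)$, and put $\nu(dy)=\{\P(X\le0|Y=y)-q\}P_Y(dy)$. Then $\P(X\le0|YZ+W)=q$ if and only if $\lambda\star\nu=0$.

(b) Let $P_Y$ and $\lambda$ be probability measures on $\R$ and $\G$. If $\lambda\star\nu=0$ for some $\nu\ne0$ with $|\nu|\le CP_Y$, then \eqref{EQ} fails for an admissible vector in which $Y$ has law $P_Y$ and $(Z,W)$ has law $\lambda$.
\end{lemma}

\begin{proof}
By independence, $\E[\{I(X\le0)-q\}\varphi(YZ+W)]=\int\varphi\,d(\lambda\star\nu)$ for every bounded Borel function $\varphi$. This gives (a).

For (b), rescale $\nu$ so that $h=d\nu/dP_Y$ satisfies $|h|\le\min(q,1-q)$. Take $Y$, $(Z,W)$ and a uniform variable $\xi$ on $(0,1)$ independent, and put $X=\xi-q-h(Y)$. Then $\P(X\le0|Y)=q+h(Y)$, and (a) applies.
\end{proof}

The next two lemmas use two elementary facts. First, suppose that $|\nu|$ has all moments and that, for some $n\ge1$,
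\begin{equation}\label{order}
\int y^j\,\nu(dy)=0\quad(0\le j<n),\qquad\int y^n\,\nu(dy)=n!.
\end{equation}
Define a signed measure $\tau$ by
\[
\int\varphi\,d\tau=\int\!\!\int_0^1\varphi(sy)\frac{y^n(1-s)^{n-1}}{(n-1)!}\,ds\,\nu(dy).
\]
Then $|\tau|$ has all moments. By Taylor's formula, for smooth $\varphi$ with bounded derivatives,
\begin{equation}\label{taylor}
\int\varphi\,d\nu=\int\varphi^{(n)}d\tau,\qquad\hat\nu(t)=(it)^n\hat\tau(t),\qquad\tau(\R)=1.
\end{equation}
Second, the function $b(u)=1/(1+u^2)$ satisfies
\begin{equation}\label{b}
|b(u+v)-b(u)|\le(|v|+v^2)\,b(u),
\end{equation}
because $b(u+v)/b(u)-1=(v^2-2rv)/(1+r^2)$ with $r=u+v$.

\begin{lemma}\label{lem2}
Suppose that $Y$ has all moments and (T) holds. Let $\lambda$ be the law of $(Z,W)$, where $Z>0$ and $W$ is arbitrary. If $|\nu|\le CP_Y$ and $\lambda\star\nu=0$, then $\int y^j\nu(dy)=0$ for all $j\ge0$.
\end{lemma}

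\begin{proof}
We have $\nu(\R)=(\lambda\star\nu)(\R)=0$. If the conclusion fails, we may multiply $\nu$ by a constant so that \eqref{order} holds for some $n\ge1$. Choose $A\ge1$ with $\int(|y|/A+y^2/A^2)\,|\tau|(dy)\le1/2$. For $z\ge1$, define
\[
G(x)=\E\Big\{Z^nI(Z\le z)\int b\Big(\frac{x+W+Zy}{Az}\Big)\tau(dy)\Big\}.
\]
The constants below do not depend on $z$. On $\{Z\le z\}$, \eqref{b} shows that the inner integral lies between $1/2$ and $3/2$ times $b((x+W)/(Az))$. Hence $G\ge0$ and, for all large $z$,
\begin{equation}\label{G0}
G(0)\ge\tfrac12\E\{Z^nI(Z\le z)b(W)\}\ge c>0,\qquad\int G(x)\,dx\le Cz^{n+1}.
\end{equation}

All derivatives of $b$ are bounded, so we may differentiate under the expectation. Using \eqref{taylor} and then $\lambda\star\nu=0$, we get
\begin{align*}
G^{(n)}(x)&=\E\Big\{I(Z\le z)\int b\Big(\frac{x+W+Zy}{Az}\Big)\nu(dy)\Big\}\\
&=-\E\Big\{I(Z>z)\int b\Big(\frac{x+W+Zy}{Az}\Big)\nu(dy)\Big\}.
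\end{align*}
For each integer $j$, the interval $\{y:j\le x+W+Zy<j+1\}$ has $|\nu|$-measure at most $CQ(1/Z)$. Also $\sum_j\sup_{j\le u\le j+1}b(u/(Az))\le2+\pi Az$. Therefore
\begin{equation}\label{Gn}
\sup_x|G^{(n)}(x)|\le Cz\,\E\{Q(1/Z)I(Z>z)\}.
\end{equation}

For $s>0$ we have $|\sum_{j=0}^n(-1)^j\binom njG(js)|\le s^n\sup|G^{(n)}|$. Isolating the term $j=0$ and averaging over $s\in(0,R)$ gives the Landau--Kolmogorov type inequality
\[
G(0)\le\frac{2^n}{R}\int G(x)\,dx+R^n\sup_x|G^{(n)}(x)|.
\]
Take $R=z^{n+2}$. By \eqref{G0} and \eqref{Gn},
\[
c\le\frac Cz+Cz^{(n+1)^2}\E\{Q(1/Z)I(Z>z)\}
\]
for all large $z$. This contradicts (T).
\end{proof}

For the converse, we use a version of (T) that does not involve $Y$.

\medskip
\noindent (T$'$): $\displaystyle\liminf_{z\to\infty}z^k\,\E\{Z^{-1}I(Z>z)\}=0$ for every $k\ge1$.

\begin{lemma}\label{lem3}
Suppose that $Z>0$ does not satisfy (T$'$). Then there is an integer $n_0$ with the following property. For every compactly supported signed measure $\nu$ whose moments of orders $0,\dots,n_0-1$ vanish, there is a probability measure $\lambda$ on $\G$ whose first marginal is the law of $Z$ and which satisfies $\lambda\star\nu=0$.
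\end{lemma}

\begin{proof}
There is an integer $k\ge2$ with $\E\{Z^{-1}I(Z>z)\}\ge2z^{-k}$ for all large $z$. Put $K=2k$. For large $z$,
\begin{equation}\label{mass}
\P(z^2<Z\le z^K)\ge\E\{Z^{-1}I(Z>z^2)\}-z^{-K}\ge z^{-K}.
\end{equation}
Take $n_0=K^3+K$. We may assume $\nu\ne0$. By the Weierstrass theorem some moment of $\nu$ is nonzero, so we may assume \eqref{order} with $n\ge n_0$.

Let $z_0$ be a large number, and put $z_{j+1}=z_j^K$ and $L_j=z_{j+3}$ for $j\ge0$. Partition $(0,\infty)$ into $B_0=(0,z_1]$ and $B_j=(z_j,z_{j+1}]$, $j\ge1$. Define
\[
a_j=\E\{Z^nI(Z\in B_j)\},\quad s_j=\sum_{l=0}^ja_l,\quad g_j(t)=\frac{\E\{Z^n\hat\tau(tZ)I(Z\in B_j)\}}{a_j}.
\]
By \eqref{mass}, $a_j\ge z_j^{2n-K}$. For $j\ge1$ we have $s_{j-1}\le z_j^n$, so $s_j/s_{j-1}\ge z_j^{n-K}\ge L_j$. Since $L_{j-1}\ge z_0$, this gives
\begin{equation}\label{growth}
s_j/L_j\ge z_0\,s_{j-1}/L_{j-1}.
\end{equation}

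The density $\kappa(x)=2(x-\sin x)/(\pi x^3)$ has $\hat\kappa(t)=(1-|t|)_+^2$, and $\underline c\,b\le\kappa\le\overline c\,b$ for some positive constants $\underline c,\overline c$. We claim that, if $z_0$ is large enough, then for every $j\ge0$ and $L\ge z_{j+2}$ there is a probability density $f_{j,L}$ such that
\begin{equation}\label{deconv}
g_j(t)\hat f_{j,L}(t)=\hat\kappa(Lt),\qquad
\frac{\underline c}{2L}\,b(x/L)\le f_{j,L}(x)\le\frac{2\overline c}{L}\,b(x/L).
\end{equation}

To see this, note that $g_j(0)=1$, $|g_j^{(m)}|\le z_{j+1}^m\int|y|^m|\tau|(dy)$, and $z_{j+1}/L\le1/z_0$. Thus $g_j(t/L)-1$ and its first four derivatives are $O(1/z_0)$ on $[-2,2]$, uniformly in $j$ and $L$. Fix a smooth, real, even function $\chi$ that equals one on $[-1,1]$ and has support in $(-2,2)$. Define $r$ by
\[
\hat r(t)=\chi(t)\{1/g_j(t/L)-1\}.
\]
The function $r$ is real because $g_j(-t)=\overline{g_j(t)}$. Fourier inversion and integration by parts give $|r(x)|\le Cz_0^{-1}(1+x^2)^{-2}$. By \eqref{b}, for large $z_0$,
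\[
|\kappa*r(x)|\le\overline c\,b(x)\int(1+|v|+v^2)|r(v)|\,dv\le\tfrac12\underline c\,b(x).
\]
So $f_{j,L}(x)=L^{-1}(\kappa+\kappa*r)(x/L)$ satisfies \eqref{deconv}. Setting $t=0$ shows that its integral is one, and the claim follows.

Now put
\[
p_0=f_{0,L_0},\qquad p_j=\frac{s_jf_{j,L_j}-s_{j-1}f_{j,L_{j-1}}}{a_j}\quad(j\ge1).
\]
Each $p_j$ has integral one. If $z_0\ge4\overline c/\underline c$, then $p_j\ge0$ by \eqref{growth}, \eqref{deconv} and $b(x/L_j)\ge b(x/L_{j-1})$. Let $W$ have conditional density $p_j$ given $Z=z\in B_j$. By \eqref{taylor} and \eqref{deconv}, the following sum telescopes:
\[
\E\{\hat\nu(tZ)e^{itW}I(Z\le z_{J+1})\}=(it)^n\sum_{j=0}^Ja_jg_j(t)\hat p_j(t)=(it)^ns_J\,\hat\kappa(L_Jt).
\]
For each $t$, the right side is zero for all large $J$. Since $\hat\nu$ is bounded, $\E\{\hat\nu(tZ)e^{itW}\}=0$. Hence the law $\lambda$ of $(Z,W)$ satisfies $\lambda\star\nu=0$.
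\end{proof}

The next proof uses a discrete Calder\'on reproducing formula (see Frazier, Jawerth and Weiss (1991)) to build signed measures on $\G$, and a series of convolutions to obtain a positive one. The second step follows an idea used for additive noise by Ruzsa and Sz\'ekely (1988) and Pomatto, Strack and Tamuz (2020).

\begin{lemma}\label{lem4}
Suppose that $|\nu|$ has all moments and $\int y^j\nu(dy)=0$ for all $j\ge0$. Then $\lambda\star\nu=0$ for some probability measure $\lambda$ on $\G$ whose two marginals have all moments.
\end{lemma}

\begin{proof}
Assume $\nu\ne0$, and choose $t_0>0$ with $\hat\nu(t_0)\ne0$. For a signed measure $\zeta$ on $\G$ and an integer $p\ge0$, put $\|\zeta\|_p=\int(1+z+|w|)^p\,|\zeta|(dz,dw)$. The composition of $(z_1,w_1)$ and $(z_2,w_2)$ is $(z_1z_2,z_1w_2+w_1)$, so
\begin{equation}\label{submult}
\|\zeta\star\zeta'\|_p\le\|\zeta\|_p\|\zeta'\|_p.
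\end{equation}

Take a nonzero, real, even Schwartz function $\phi$ whose Fourier transform has compact support, and put $u(x)=\int_x^\infty v\phi(v)^2dv$. Then $u$ is an even, nonnegative Schwartz function that is nonincreasing on $[0,\infty)$. Its Fourier transform has compact support, because that of $u'$ does. Since $\hat u(0)>0$, we may dilate $u$ so that $\hat u(t_0)\ne0$.

Choose $\theta>1$ such that $\hat u\hat\nu$ has no zero on $H=\{t:t_0/\theta<|t|<t_0\theta\}$. Choose a smooth, real, even function $\chi$ with compact support in $H$ such that $\sum_{j\in\mathbb Z}\chi(\theta^jt)=1$ for $t\ne0$. With $\delta_z$ the unit mass at $z$, put
\[
\gamma_m=\delta_1\otimes u(\theta^{-m}w)\,dw\quad(m\ge0),\qquad\nu_0=\gamma_0\star\nu.
\]
Then $\gamma_m\ge\gamma_0$ and $\hat\nu_0=\hat u\hat\nu$.

For $m\ge1$ and $j\in\mathbb Z$, define real Schwartz functions $r_{m,j}$ by
\[
\hat r_{m,j}(t)=\theta^m\,\hat u(\theta^{m-j}t)\,\hat\nu(\theta^{-j}t)\,\chi(t)/\hat\nu_0(t)\quad(t\in H),
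\]
and $\hat r_{m,j}=0$ outside $H$. As $\hat u$ has compact support, there is a fixed $j_0$ such that $r_{m,j}=0$ unless $j\ge m-j_0$. For these $j$, we have $\theta^m\le C\theta^j$, and each derivative of $\hat u(\theta^{m-j}t)$ is bounded uniformly in $m$ and $j$. All derivatives of $\hat\nu$ vanish at zero, so $\hat\nu(\theta^{-j}t)$ and each of its derivatives are $O(\theta^{-jN})$ on $H$ for every $N$. Fourier inversion now gives, for every $N$,
\[
|r_{m,j}(x)|\le C_N\theta^{-jN}(1+|x|)^{-N}.
\]
Taking $N=p+2$, we see that the signed measures
\[
\zeta_m=\sum_{j\ge m-j_0}\delta_{\theta^j}\otimes\theta^{-j}r_{m,j}(\theta^{-j}w)\,dw
\]
satisfy
\begin{equation}\label{small}
\lim_{m\to\infty}\|\zeta_m\|_p=0\quad\text{for every }p.
\end{equation}
Moreover,
\[
\widehat{\zeta_m\star\nu_0}(t)=\sum_j\hat\nu_0(\theta^jt)\,\hat r_{m,j}(\theta^jt)=\theta^m\hat u(\theta^mt)\hat\nu(t),
\]
that is, $\zeta_m\star\nu_0=\gamma_m\star\nu$. In terms of the Jordan decomposition $\zeta_m=\zeta_m^+-\zeta_m^-$, this reads
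\begin{equation}\label{step}
\Lambda_m\star\nu=\zeta_m^+\star\nu_0-\nu_0,\qquad\Lambda_m:=\gamma_m-\gamma_0+\zeta_m^-\star\gamma_0\ge0.
\end{equation}

Let $\Pi_0$ be the unit mass at $(1,0)$ and $\Pi_m=\Pi_{m-1}\star\zeta_m^+$. By \eqref{submult} and \eqref{small}, $\|\Pi_m\|_p$ tends to zero faster than any geometric sequence, while $\|\Lambda_m\|_p\le C_p\theta^{m(p+1)}$. Hence
\[
\lambda=\gamma_0+\sum_{m\ge1}\Pi_{m-1}\star\Lambda_m
\]
is a nonzero positive measure with $\|\lambda\|_p<\infty$ for every $p$. By \eqref{step},
\[
\Big(\gamma_0+\sum_{m=1}^M\Pi_{m-1}\star\Lambda_m\Big)\star\nu=\Pi_M\star\nu_0,
\]
which tends to zero in total variation. So $\lambda\star\nu=0$, and it remains only to normalize $\lambda$.
\end{proof}

The last lemma uses Lagrange interpolation at sparse nodes, a classical source of measures with vanishing moments.

\begin{lemma}\label{lem5}
If (P) fails, there is a signed measure $\nu\ne0$ such that $|\nu|\le CP_Y$, $|\nu|$ has all moments, and $\int y^m\nu(dy)=0$ for all $m\ge0$.
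\end{lemma}

\begin{proof}
If $Y$ has all moments, this follows from the Hahn--Banach theorem. Otherwise, replacing $Y$ by $-Y$ if necessary, assume $\E\{Y^pI(Y>0)\}=\infty$ for some $p>0$. Summation over dyadic intervals shows that $\P(a\le Y<2a)\ge a^{-p-1}$ for arbitrarily large $a$. Choose such numbers $a_j$ with $a_1\ge1$ and $a_{j+1}\ge16a_j^2$, and put $I_j=[a_j,2a_j)$. Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_j$ distributed as $Y$ given $Y\in I_j$. For $j\le N$, define
\[
w_{j,N}=\xi_j\prod_{l\le N,\,l\ne j}\Big(1-\frac{\xi_j}{\xi_l}\Big)^{-1}
=\frac{\xi_1\cdots\xi_N}{\prod_{l\le N,\,l\ne j}(\xi_l-\xi_j)}.
\]
Lagrange's formula gives
\begin{equation}\label{lagrange}
\sum_{j=1}^Nw_{j,N}\,\xi_j^m=0\qquad(0\le m\le N-2).
\end{equation}

For $l<j$ we have $\xi_j/\xi_l\ge2\sqrt{a_j}\ge2\cdot4^{j-1}$. Consequently $|1-\xi_j/\xi_l|\ge\sqrt{a_j}$ for $l<j$, and $\sum_{l>j}\xi_j/\xi_l\le1/6$. It follows that $|w_{j,N}|\le4a_j^{(3-j)/2}$, that $w_j=\lim_Nw_{j,N}$ exists, and that $w_1>0$.

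Put $h(y)=\E(w_j|\xi_j=y)/\P(Y\in I_j)$ for $y\in I_j$, put $h=0$ elsewhere, and let $\nu=hP_Y$. On $I_j$ we have $|h|\le4a_j^{p+1+(3-j)/2}$, so $h$ is bounded. Also $\nu(I_1)>0$. For each $m$, the series $\sum_ja_j^{(3-j)/2}(2a_j)^m$ converges. Thus $|\nu|$ has all moments, and dominated convergence in \eqref{lagrange} gives $\int y^m\nu(dy)=\E\sum_jw_j\xi_j^m=0$.
\end{proof}

\noindent\textbf{Remark 1.} Condition (P) holds if $P_Y$ is determined by its moments, and also if $Y\ge0$ and $P_Y$ is determined by its moments among laws on $[0,\infty)$. Indeed, if $|h|\le1$ and $h$ is orthogonal to all polynomials, then $(1+h)P_Y$ is a law with the same moments. So (P) covers every law with a moment-generating function, and also laws without one, such as the Weibull laws with shape parameter in $[1/2,1)$. It even holds for some indeterminate laws, for example the N-extremal ones; see Akhiezer (1965).

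\medskip
\noindent\textbf{Remark 2.} Condition (T) holds for every $Y$ if $\liminf_{z\to\infty}z^k\P(Z>z)=0$ for all $k$. This is true when $Z$ has all moments, but it requires none. For example, let $z_0=1$ and $z_j=\exp(e^{z_{j-1}})$, and let $\P(Z=z_j)$ be proportional to $e^{-z_{j-1}}$ for $j\ge1$. Then $\P(Z>z_j)\le Ce^{-z_j}$, while $\E\ln Z=\infty$.

\bigskip

Our first theorem contains Theorem 3 of Peng and Qi (2025), by Remarks 1 and 2. Through \eqref{dict}, it gives the equivalence of \eqref{con1} and \eqref{con2} from conditions on the marginal laws of $c_0\eta_t$ and $\sigma_{t,x}$ alone. In particular, nothing is required of the moments of the initial value in the unit root case.

\begin{theorem}\label{thm1}
Let $(X,Y,Z,W)$ be admissible, and suppose that (P) and (T) hold. Then $\P(X\le0|YZ+W)=q$ if and only if $\P(X\le0|Y)=q$.
\end{theorem}

\begin{proof}
Put $h(y)=\P(X\le0|Y=y)-q$ and $\nu=hP_Y$, and let $\lambda$ be the law of $(Z,W)$. By Lemma~\ref{lem1}(a), it suffices to show that $\lambda\star\nu=0$ implies $\nu=0$. If $\lambda\star\nu=0$, then Lemma~\ref{lem2} shows that the bounded function $h$ is orthogonal to all polynomials. By (P), it is orthogonal to all of $L^1(P_Y)$, so $h(Y)=0$ almost surely.
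\end{proof}

Next we fix the laws of both $Y$ and $Z$ and find the exact condition on $Z$. The assumptions on $Y$ hold, for instance, for the normal, Laplace, logistic and uniform laws.

\begin{theorem}\label{thm2}
Fix a law for $Y$ that satisfies (P) and has a H\"older continuous distribution function, and fix a law on $(0,\infty)$ for $Z$. Then \eqref{EQ} holds for every admissible vector with these two marginals if and only if (T$'$) holds, and (T$'$) is equivalent to (T).

The necessity of (T$'$) holds more generally for every law of $Y$ with infinite support.
\end{theorem}

\begin{proof}
We have $Q(r)\le Cr^\alpha$ for some $\alpha\in(0,1]$. By Jensen's inequality,
\[
\E\{Q(1/Z)I(Z>z)\}\le C\big[\E\{Z^{-1}I(Z>z)\}\big]^\alpha.
\]
So (T$'$) implies (T), which implies \eqref{EQ} by Theorem~\ref{thm1}. All the assertions will therefore follow once we prove the last one.

Suppose that $Y$ has infinite support and (T$'$) fails, and take $n_0$ from Lemma~\ref{lem3}. There are $n_0+1$ disjoint bounded intervals of positive $P_Y$-measure. Some nonzero linear combination $h$ of their indicators solves the $n_0$ equations $\E\{h(Y)Y^j\}=0$, $0\le j<n_0$. Apply Lemma~\ref{lem3} to $\nu=hP_Y$, and then Lemma~\ref{lem1}(b). This gives an admissible vector with the prescribed marginals for which \eqref{EQ} fails.
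\end{proof}

The third theorem shows that (P) cannot be weakened, even if the assumptions of Peng and Qi on $Z$ and $W$ are kept.

\begin{theorem}\label{thm3}
Fix any law for $Y$. The following statements about admissible vectors with this marginal are equivalent.

\noindent (i) Condition (P) holds.

\noindent (ii) The equivalence \eqref{EQ} holds whenever (T) holds.

\noindent (iii) The equivalence \eqref{EQ} holds whenever $Z$ and $W$ have all moments.
\end{theorem}

\begin{proof}
Theorem~\ref{thm1} shows that (i) implies (ii), and Remark 2 shows that (ii) implies (iii). If (i) fails, take $\nu$ from Lemma~\ref{lem5} and then $\lambda$ from Lemma~\ref{lem4}. By Lemma~\ref{lem1}(b), (iii) fails.
\end{proof}

In the counterexamples above we were free to choose $W$, whereas in model \eqref{QR} it is generated by past volatilities and innovations. The last theorem shows that this structure does not rescue the equivalence. Its proof uses the fact that a signed measure with a positive Laplace transform becomes positive after a suitable smoothing. Related arguments appear in Ruzsa and Sz\'ekely (1983) and Mu, Pomatto, Strack and Tamuz (2024).

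\begin{theorem}\label{thm4}
For every $p\ge1$, there is an instance of model \eqref{QR} with the following properties.

\noindent (i) $X_t=V_t+V_{t-1}$, $\sigma_{t,y}=1$, and $\eta_t$ is standard normal.

\noindent (ii) $\{\sigma_{t,x}\}$ is a stationary ergodic Markov chain, independent of $\{(\varepsilon_t,\eta_t)\}$, with $\E(\sigma_{t,x}^p+\sigma_{t,x}^{-1})<\infty$.

\noindent (iii) The characteristic function of $W=V_{t-1}$ has no zeros, and that of $\ln\sigma_{t,x}$ has at most isolated zeros.

\noindent (iv) Condition \eqref{con1} holds and condition \eqref{con2} fails.
\end{theorem}

\begin{proof}
Let $D_1=1/2$, let $D_2$ be uniform on $(0,1)$, and let $S$ be a sum of $n$ further independent uniform variables on $(0,1)$. For $0\le\epsilon\le1/(4n)$, complex $s$ and $l=1,2$, put
\[
K_l(s)=\E\Big[D_l^n\Big\{\big(1-D_l(\tfrac12+\epsilon S)\big)^{s-n}-(\tfrac32)^n(1-D_l\epsilon S)^{s-n}\Big\}\Big].
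\]
We can write $K_l(s)=\int e^{sx}k_l(dx)$ for a signed measure $k_l$ on $[-\ln4,0]$. When $\epsilon=0$ and $s\in[-p,p]$,
\[
K_1(s)\le2^{-n}\big\{(\tfrac43)^{n+p}-(\tfrac32)^n\big\},\qquad
K_2(s)\ge\tfrac1{10}\,2^{-p}(\tfrac{18}{11})^n-(\tfrac32)^n,
\]
where the second bound comes from the event $\{D_2\ge9/10\}$. We may thus fix a large $n$ and then, by continuity, a small $\epsilon>0$ such that
\begin{equation}\label{signs}
K_1(s)<0<K_2(s)\qquad(-p\le s\le p).
\end{equation}

Recall that $\E\varphi^{(n)}(x+\epsilon S)=\epsilon^{-n}\sum_{j=0}^n(-1)^{n-j}\binom nj\varphi(x+j\epsilon)$ for smooth $\varphi$. Hence
\[
\int\varphi\,d\omega=\E\varphi^{(n)}(\tfrac12+\epsilon S)-(\tfrac32)^n\E\varphi^{(n)}(\epsilon S)
\]
defines a nonzero signed measure $\omega$ with finite support in $[0,3/4]$. It satisfies
\begin{equation}\label{mellin}
\E\int(1-D_lv)^s\,\omega(dv)=(-1)^ns(s-1)\cdots(s-n+1)K_l(s).
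\end{equation}

Let $\psi(x)=\exp(-p\sqrt{x^2+L^2})$ and $s(x)=px/\sqrt{x^2+L^2}\in[-p,p]$. Since $(\ln\psi)'(x)=-s(x)$ and $|(\ln\psi)''|\le p/L$, we have
\[
\frac{k_l*\psi(x)}{\psi(x)}=\int\frac{\psi(x-y)}{\psi(x)}\,k_l(dy)=K_l(s(x))+O(1/L)
\]
as $L\to\infty$, uniformly in $x$. By \eqref{signs}, we can fix $L$ so that $f_1=k_2*\psi$ and $f_2=-k_1*\psi$ are strictly positive. Both are bounded by $Ce^{-p|x|}$. Multiply $\psi$ by a constant so that $\int(f_1+f_2)=1$, and let $(R,D)$ have the law
\[
f_1(r)\,dr\otimes P_{D_1}+f_2(r)\,dr\otimes P_{D_2}.
\]
For real $u$, we have $\hat f_1(u)=K_2(iu)\hat\psi(u)$ and $\hat f_2(u)=-K_1(iu)\hat\psi(u)$. By \eqref{mellin},
\[
\E\int\{e^R(1-Dv)\}^{iu}\,\omega(dv)=\sum_{l=1}^2\hat f_l(u)\,\E\int(1-D_lv)^{iu}\,\omega(dv)=0.
\]
Uniqueness of Fourier transforms then gives, for every bounded Borel function $\varphi$,
\begin{equation}\label{mix}
\E\int\varphi\big(e^R(1-Dv)\big)\,\omega(dv)=0.
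\end{equation}

The pair $(e^R(1-D),e^RD)$ is exchangeable, because $D_1$ and $D_2$ are symmetric about $1/2$. So there is a stationary positive Markov chain $\{\sigma_{t,x}\}$ for which $(\sigma_{t-1,x}^2,\sigma_{t,x}^2)$ has the law of this pair. This law has absolutely continuous marginals and a component with a strictly positive density on $(0,\infty)^2$. The chain therefore has no nontrivial invariant set and is ergodic. Also $\E\sigma_{t,x}^p\le\E e^{pR/2}<\infty$ and $\E\sigma_{t,x}^{-1}=\E(e^{-R/2}D^{-1/2})<\infty$.

Take independent standard normal variables $\eta_t$, independent of the chain, and put $Z=\sigma_{t,x}$ and $W=\sigma_{t-1,x}\eta_{t-1}$. Then $\E e^{iuW}=\E\exp(-u^2\sigma_{t-1,x}^2/2)>0$. The characteristic function of $\ln Z$ is analytic in a strip around the real axis, so its zeros are isolated. This proves (iii).

Finally, let $\nu=\int N(0,1-v)\,\omega(dv)$. This is a nontrivial finite linear combination of centered normal laws with distinct variances in $[1/4,1]$. Hence $\nu\ne0$ and $|\nu|\le C\,N(0,1)$. By \eqref{mix},
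\begin{align*}
\E\{\hat\nu(uZ)e^{iuW}\}&=\E\int\exp\Big[-\frac{u^2}2\{(1-v)\sigma_{t,x}^2+\sigma_{t-1,x}^2\}\Big]\omega(dv)\\
&=\E\int\exp\Big\{-\frac{u^2}2e^R(1-Dv)\Big\}\omega(dv)=0.
\end{align*}
Let $h$ be the density of $\nu$ with respect to $N(0,1)$, rescaled so that $|h|\le\min(q,1-q)$. Put $\varepsilon_t=\xi_t-q-h(\eta_t)$, where the $\xi_t$ are independent uniform variables on $(0,1)$, independent of everything else. With $\mu=\rho=0$, $c_0=c_1=1$, $c_j=0$ for $j\ge2$ and $\sigma_{t,y}=1$, properties (i) and (ii) hold. Lemma~\ref{lem1}(a) gives \eqref{con1}, whereas $\P(\varepsilon_t\le0|\eta_t)=q+h(\eta_t)$ differs from $q$ with positive probability.
\end{proof}

\noindent\textbf{Remark 3.} The example in Theorem~\ref{thm4} satisfies all of the conditions (C1)--(C4) in Theorems 1 and 2 of Peng and Qi (2025). So their conditions for the additive and the multiplicative case do not give \eqref{EQ}, even when imposed together.

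\medskip
\noindent\textbf{Remark 4.} GARCH volatilities typically have power tails (see Mikosch and St\u{a}ric\u{a} (2000)), and then (T$'$) fails. By Theorem~\ref{thm2}, \eqref{EQ} cannot be deduced in that case from the marginal laws of the volatility and of a continuous innovation. Our results do not decide whether \eqref{con1} and \eqref{con2} are equivalent for a particular GARCH specification, where the joint law of $(Z,W)$ is fixed.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Adrian, T. and Brunnermeier, M.K. (2016). CoVaR. \emph{American Economic Review} 106, 1705--1741.

Akhiezer, N.I. (1965). \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver and Boyd.

D'Haultfoeuille, X. (2011). On the completeness condition in nonparametric instrumental problems. \emph{Econometric Theory} 27, 460--471.

Fan, R. and Lee, J.H. (2019). Predictive quantile regressions under persistence and conditional heteroskedasticity. \emph{Journal of Econometrics} 213, 261--280.

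Frazier, M., Jawerth, B. and Weiss, G. (1991). \emph{Littlewood--Paley Theory and the Study of Function Spaces}. American Mathematical Society.

Gaillac, C. and Gautier, E. (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

Koenker, R. (2005). \emph{Quantile Regression}. Cambridge University Press.

Lee, J.H. (2016). Predictive quantile regression with persistent covariates: IVX-QR approach. \emph{Journal of Econometrics} 192, 105--118.

Mattner, L. (1993). Some incomplete but boundedly complete location families. \emph{Annals of Statistics} 21, 2158--2162.

Mikosch, T. and St\u{a}ric\u{a}, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \emph{Annals of Statistics} 28, 1427--1451.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. \emph{Econometrica} 92, 995--1031.

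Peng, L. and Qi, Y. (2025). A simplified condition for quantile regression. \emph{Statistics and Probability Letters} 224, 110444.

Pomatto, L., Strack, P. and Tamuz, O. (2020). Stochastic dominance under independent noise. \emph{Journal of Political Economy} 128, 1877--1900.

Ruzsa, I.Z. and Sz\'ekely, G.J. (1983). Convolution quotients of nonnegative functions. \emph{Monatshefte f\"ur Mathematik} 95, 235--239.

Ruzsa, I.Z. and Sz\'ekely, G.J. (1988). \emph{Algebraic Probability Theory}. Wiley.

\endgroup

\end{document}
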